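\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Pj}{\mathsf{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Fast Distance Oracles for the Earth Mover Norm\\ on Any Minor-Free Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{distance oracle} stores vectors $x_1,\dots,x_n\in\R^d$ and, given a query $q$ and a set $S\subseteq[n]$, estimates $\|q-x_i\|$ for all $i\in S$ without reading each $x_i$. Deng, Song, Weinstein and Zhang built such oracles for symmetric norms and asked about norms without this symmetry. A central example is the Earth Mover norm, the cost of optimal transport between histograms on a $d$-point ground metric.

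We give a $(1+\epsilon)$ distance oracle for this norm over \emph{every edge-weighted planar graph}, and over every graph that excludes a fixed minor. For fixed $\epsilon$ and polynomial spread, each distance costs $\tau=2^{\wt O(\sqrt{\log d})}\log n$ time. Storing or querying a histogram costs $\tau$ per nonzero entry, and moving mass between two points costs $\tau$. The standard oracle, based on tree embeddings, loses a factor $O(\log d)$ in the approximation. It also follows that two parties can $(1+\epsilon)$-approximate the transport cost on such a graph with $d^{o(1)}$ bits of communication.
\end{abstract}

\section{Introduction}

Many data sets consist of histograms on a common domain, such as intensities on a pixel grid, mass on a surface mesh, or demand on a road network. Retrieval and clustering compare one histogram with many others, so it pays to preprocess them. Deng, Song, Weinstein and Zhang \cite{dswz22} studied this task for norms that are invariant under permutations and sign changes of the coordinates. Their oracle returns $|S|$ distances in time $\wt O(d+|S|\cdot\mathrm{mmc}^2)$, where $\mathrm{mmc}$ is a concentration parameter of the norm. They asked whether such oracles extend to norms that are not symmetric.

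For histograms the natural norm is far from symmetric, since it must distinguish near coordinates from distant ones. Let $(M,\rho)$ be a metric on $d$ points. The \emph{Earth Mover norm} $\|z\|_\emd$ of a vector $z\in\R^M$ with sum zero is the least cost of transporting its positive part to its negative part. By duality,
\[
\|z\|_\emd=\max\{\langle f,z\rangle:\ f:M\to\R\text{ is $1$-Lipschitz}\}.
\]
On a sparse graph, one such distance can be $(1+\epsilon)$-approximated in near-linear time \cite{she17,li20,asz20}. This gives query time $\wt O(d|S|)$.

The classical way to go faster is to embed the norm into $\ell_1$ through random trees \cite{cha02,it03,frt04} and then sketch \cite{ind06}. This takes polylogarithmic time per distance and loses a factor $O(\log d)$. Embeddings into $\ell_1$ lose an unbounded factor already on the planar grid \cite{ns07,go26}, and so do sketches of constant size \cite{akr15}. For the grid, Andoni, Do Ba, Indyk and Woodruff \cite{adiw09} obtain approximation $O(1/c)$ from sketches of size $d^c$. The $(1+\epsilon)$ parallel algorithm of \cite{anoy14} processes both inputs together and in full. The sublinear estimator of \cite{dmo25} has a logarithmic factor and an additive error. These three results use Euclidean geometry, whereas a planar graph can have doubling dimension $\Theta(\log d)$. For planar graphs we know of no published $(1+\epsilon)$ oracle with near-linear encoding time and $d^{1-\Omega(1)}$ time per distance. This leads to the following question.

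\begin{center}
\emph{Can the transport cost between two separately stored histograms on a planar graph\\ be $(1+\epsilon)$-approximated in subpolynomial time?}
\end{center}

\begin{definition}[Earth Mover distance oracle]\label{def:problem}
Fix $(M,\rho)$. All histograms are nonnegative vectors in $\R^M$ with the same total mass. The data structure supports:
\begin{itemize}
\item \textsc{Init}$(x_1,\dots,x_n,\epsilon,\delta)$: store $n$ histograms.
\item \textsc{UpdateX}$(i,z)$: replace $x_i$ by $x_i+z$, where $z$ has sum zero.
\item \textsc{EstPair}$(i,j)$: estimate $\|x_i-x_j\|_\emd$.
\item \textsc{Query}$(q,S)$: estimate $\|q-x_i\|_\emd$ for every $i\in S$.
\end{itemize}
For each operation, with probability at least $1-\delta$, all its estimates are within a factor $1\pm\epsilon$.
\end{definition}

We work on a real RAM, and the inputs do not depend on our random choices. Since the norm is fixed in advance, we allow \emph{ground tables} that do not depend on the histograms. We count their space but not the time to build them.

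\paragraph{Notations.}
Nonzero distances in $M$ lie in $[1,\Phi]$, where $\Phi\ge2$ bounds the spread. We put $N=d\Phi/\epsilon$ and $\lambda=\log(\epsilon^{-1}\log N)$. We write $\nnz(z)$ for the number of nonzero entries of $z$. Absolute values, inequalities, and products and quotients of two vectors are entrywise. For positive weights $w$ we put $\langle y,y'\rangle_w=\sum_ew_ey_ey'_e$, with norm $\|\cdot\|_w$. In a rooted tree $T$, each node is its own ancestor, and $T_t$ is the subtree rooted at $t$.

\subsection{Our Results}

The cost of our oracle depends on two parameters of the ground metric. The first is the size of an approximate $2$-hop labeling, in the sense of \cite{chkz03}.

\begin{definition}[Hub system]
An $(\epsilon,K)$-hub system assigns to each $p\in M$ a set $\Gamma(p)\subseteq M$ of at most $K$ points. For all $p\ne p'$, some $c\in\Gamma(p)\cap\Gamma(p')$ must satisfy $\rho(p,c)+\rho(c,p')\le(1+\epsilon)\rho(p,p')$.
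\end{definition}

\begin{definition}[Hub tree]
An $(\eta,D)$-hub tree is a random rooted tree $T$ with maps $\pi:T\to M$ and $\iota:M\to T$ such that $\pi(\iota(p))=p$. Each node has at most two children and at most $D$ ancestors, and each leaf is in $\iota(M)$. For all $p\ne p'$,
\[
\E\Big[\min_c\ \rho(p,\pi(c))+\rho(\pi(c),p')\Big]\le(1+\eta)\rho(p,p'),
\]
where $c$ ranges over the common ancestors of $\iota(p)$ and $\iota(p')$.
\end{definition}

We need $K$ to be well below $\log^2d$, while any polylogarithmic $D$ will do. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Ground metric} & $K$ & $D$\\\hline
Weighted planar graph & $O(\epsilon^{-4}\log\Phi)$ & $(\eta^{-1}\log N)^{O(1)}$\\\hline
Weighted $K_h$-minor-free graph, $h\ge4$ & $O_h(\epsilon^{-(h-1)}\log\Phi)$ & $(\eta^{-1}\log N)^{O_h(1)}$\\\hline
Doubling dimension $h$ & $\epsilon^{-O(h)}\log\Phi$ & $(\eta^{-1}\log N)^{O(h)}$\\\hline
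\end{tabular}
\caption{Hub parameters. Section~\ref{sec:ground} derives them from known decompositions.}\label{tab}
\end{table}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:main}
Fix $\epsilon$ and $h$, and let $M$ be any metric in Table~\ref{tab} with $\Phi\le\poly(d)$. Put
\[
\tau=\exp\big(O(\sqrt{\log d}\,(\log\log d)^3)\big)\cdot\log(2n/\delta).
\]
There is an Earth Mover distance oracle that uses space $\tau\cdot(d+\sum_i\nnz(x_i))$, in which
\begin{itemize}
\item \textsc{Init} takes time $\tau\cdot\sum_i\nnz(x_i)$;
\item \textsc{UpdateX}$(i,z)$ takes time $\tau\cdot\nnz(z)$;
\item \textsc{Query}$(q,S)$ takes time $\tau\cdot(\nnz(q)+|S|)$;
\item \textsc{EstPair} takes time $\tau$.
\end{itemize}
\end{theorem}

Each time bound is $\tau$ times the size of the input and output of the operation. For $n\le\poly(d)$, all pairwise distances among $n$ histograms can thus be estimated in time $(\sum_i\nnz(x_i)+n^2)\,d^{o(1)}$, which is optimal up to the last factor. Taking $n=2$, we can maintain the $(1+\epsilon)$-approximate transshipment cost on a planar graph under changes of the demands, in $d^{o(1)}$ worst-case time per change. Each histogram is encoded on its own, which also gives a protocol.

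\begin{corollary}\label{cor:comm}
In the setting of Theorem~\ref{thm:main}, suppose two parties hold integer histograms $x,q$ of equal total mass $\poly(d)$. With public coins and $2^{\wt O(\sqrt{\log d})}$ bits of communication, they can estimate $\|q-x\|_\emd$ within a factor $1\pm\epsilon$ with probability $2/3$.
\end{corollary}

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:sketch} describes what is stored. Section~\ref{sec:time} gives the algorithm and bounds its time and space. Section~\ref{sec:correct} proves correctness, and Section~\ref{sec:conclusion} lists open questions. The appendix proves the supporting lemmas.

\section{Technique Overview}\label{sec:overview}

An oracle need not compress its inputs. It may keep a long encoding and decide at query time which parts to read. The locate-and-verify step of \cite{dswz22} uses this freedom once per distance, and we use it many times in succession.

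\paragraph{Local simulation.}
Let $z=q-x_i$. A linear oblivious routing gives a flow $b=Rz$ whose cost is within a polylogarithmic factor of optimal. From the stored data we can read entries of $b$ and estimate fixed weighted sums of $|b|$. We improve $b$ by an iterative method in which each entry of an iterate is computed from a small sample of earlier entries. We then evaluate only the entries that the final answer needs, as in \cite{pr07}. The cost is exponential in the number of rounds, so that number must be well below $\log d$. There are three obstacles.
\begin{itemize}
\item \emph{Too many iterations.} Preconditioned methods \cite{she17} need a number of iterations polynomial in the quality of the routing, and that quality is logarithmic at best in the known constructions.
\item \emph{Global steps.} A method based on least squares needs a weighted Laplacian solver. Its weights depend on both histograms, so it cannot be precomputed.
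\item \emph{Unknown sampling distributions.} We must sample from flows that are only defined at query time.
\end{itemize}

\paragraph{Technique I: hub capacities.}
Given a flow $v$, charge the cost of each edge to all hubs of its endpoints. We show that a near-optimal flow fits within $O(1/\epsilon)$ times these capacities (Lemma~\ref{lem:capacity}). The proof is a discrete form of Lipschitz truncation \cite{af84,haj96}. The capacities sum to $O(K)$ times the cost of $v$. In the Euclidean geometry that they define, $O_\epsilon(\sqrt K)$ projections therefore reduce the excess cost by a constant factor.

\paragraph{Technique II: local least squares.}
We move the flow to a hub tree, where elimination from the leaves produces only small Schur complements, as in nested dissection \cite{lrt79,ghp18}. Computing them level by level would take too many rounds. Instead we compute all levels at once. Approximate Schur complements give an almost orthonormal basis that supports length-squared sampling \cite{fkv04,tan19}. This sampling gives the Schur complements after the weights change by a factor of two, \emph{with no loss of accuracy}. We start from an explicitly solvable regularizer and halve it repeatedly, in the spirit of \cite{klm14}. The whole solver needs $\poly(\lambda)$ rounds (Lemma~\ref{lem:project}).

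\paragraph{Technique III: oblivious envelopes.}
We run $O(\lambda)$ phases, each on a fresh hub tree. After each phase we clip the flow, so that it is bounded by $U|b|$ for a sparse nonnegative matrix $U$ that does not depend on the input. We can prepare to sample from $U|b|$ when the histograms are stored.

\section{Weighted Norm Data Structure}\label{sec:sketch}

Let $E_0$ be an index set, and let $\Omega$ be a fixed family of nonnegative vectors in $\R^{E_0}$, both of size $N^{O(1)}$. Suppose each index lies in the support of at most $m$ members of $\Omega$. For an accuracy $\theta$, we store vectors $b^{(1)},b^{(2)},\ldots\in\R^{E_0}$ with these operations:
\begin{itemize}
\item \textsc{Add}$(i,b)$ adds $b$ to $b^{(i)}$.
\item \textsc{Entry}$(i,j,e)$ returns $b^{(i)}_e-b^{(j)}_e$.
\item \textsc{Norm}$(i,j,c)$, for $c\in\Omega$, estimates $\langle c,|b^{(i)}-b^{(j)}|\rangle$.
\end{itemize}

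\begin{lemma}\label{lem:sketch}
Let $k=\poly(\theta^{-1}\log N)$. \textsc{Add} takes time $mk\cdot\nnz(b)$, the other operations take time $k$, and $b^{(i)}$ occupies space $mk\cdot\nnz(b^{(i)})$. For a fixed pair $i,j$, with probability $0.99$ all \textsc{Norm} answers are within a factor $1\pm\theta/10$.
\end{lemma}
\begin{proof}
Draw standard Cauchy variables $X_{r,e}$, for $e\in E_0$ and $O(\theta^{-2}\log N)$ values of $r$, and keep them in the ground tables. Store the nonzero entries of $b^{(i)}$ and the nonzero sums $\sum_ec_eX_{r,e}b^{(i)}_e$ in search trees. \textsc{Norm} subtracts the sums for $i$ and $j$ and returns the median absolute value. This is Indyk's estimator \cite{ind06}. Its failure probability is an arbitrarily small inverse power of $N$, so a union bound over $\Omega$ applies.
\end{proof}

\section{Running Time and Space of Our Algorithm}\label{sec:time}

Assume that $\epsilon\le1/20$, that $M$ has an $(\epsilon,K)$-hub system with $K\le(\epsilon^{-1}\log N)^{O(1)}$, and that for every $\eta$ it has an $(\eta,D)$-hub tree with $D\le(\eta^{-1}\log N)^{O(1)}$.

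\paragraph{Flows.}
An \emph{edge list} $E$ is a list of pairs $e=(e^+,e^-)$ of points with positive lengths $\ell_e\ge\rho(e^+,e^-)$. Loops and parallel edges are allowed. We measure a flow $v\in\R^E$ in units of cost, and put
\[
\partial v=\sum_e\frac{v_e}{\ell_e}({\bf1}_{e^+}-{\bf1}_{e^-}),\qquad \nabla f(e)=\frac{f(e^+)-f(e^-)}{\ell_e}.
\]
Thus $\langle f,\partial v\rangle=\langle\nabla f,v\rangle$ and $\|\partial v\|_\emd\le\|v\|_1$. Lemma~\ref{lem:routing} gives an edge list $E_0$, a number $\alpha=\Theta(\log^3N)$, and a matrix $R$ with at most $\alpha$ nonzeros per column. For every $z$ with sum zero, $\partial Rz=z$ and $\|Rz\|_1\le\alpha\|z\|_\emd$. We may assume $\alpha\ge10\log N$.

\paragraph{Hub capacities.}
Let $E^\Gamma$ be $E$ together with a \emph{hub edge} $(p,c)$ of length $\rho(p,c)$ for each $p\in M$ and $c\in\Gamma(p)\setminus\{p\}$. We regard flows on $E$ as flows on $E^\Gamma$. Define $A:\R^E\to\R^{E^\Gamma}$ by
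\[
(Au)_e=u_e\quad(e\in E),\qquad (Au)_{(p,c)}=\sum_{e\in E:\ p\in\{e^+,e^-\}}u_e .
\]
This is a $0/1$ matrix with at most $3K$ ones in each column.

\paragraph{Lifting.}
Give a hub tree $T$ the metric $\ell(s,t)=\rho(\pi(s),\pi(t))+\eta$ for $s\ne t$. Each node $t$ \emph{owns} one edge, of length $\ell(s,s')$, for each pair $s\ne s'$ of its ancestors. Call the resulting list $E(T)$, and let $t(e)$ be the owner of $e$. A node owns at most $D^2$ edges. We write $\partial_T$ for the divergence on the nodes of $T$. Through $\pi$, the list $E(T)$ is also an edge list on $M$.

The \emph{lift} $L:\R^{E^\Gamma}\to\R^{E(T)}$ discards loops. It sends the mass carried by an edge $(p,p')$ along $\iota(p)\to c\to\iota(p')$, where $c$ is the best common ancestor. It uses the edges owned by $\iota(p)$ and $\iota(p')$, omitting a step that is trivial. So column $e$ has at most two nonzeros, of the form $\pm\ell_{e'}/\ell_e$. The vector $\partial_TLx$ is $\partial x$ placed on $\iota(M)$. Put $G=|L|A$.

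\paragraph{Parameters and envelopes.}
Define in order
\begin{gather*}
J=\lceil\log_2(2\alpha/\epsilon)\rceil,\quad \eta=\frac{\epsilon}{100J},\quad I=\lceil8\sqrt K\epsilon^{-3/2}\rceil,\quad \kappa=\frac{\epsilon}{4J\alpha},\quad B=\frac{4I^2}{\epsilon\kappa},\\
\Lambda=\alpha(8BKD^3)^J,\quad \sigma=\frac{\epsilon}{4D^3\Lambda},\quad \theta=\Lambda^{-C},
\end{gather*}
where $C$ is a large absolute constant. Then $J=O(\lambda)$ and $\log\Lambda=O(\lambda^2)$.

Draw independent $(\eta,D)$-hub trees $T^1,\dots,T^J$, and put $E_j=E(T^j)$. In phase $j$, the matrices $A,L,G$ refer to $E=E_{j-1}$ and $T=T^j$. For $b\in\R^{E_0}$ define the \emph{envelopes} $u_0=|b|$ and
\begin{equation}\label{eq:envelope}
u_j(e)=2B\,W_{t(e)},\qquad\text{where}\quad W_t=\sum_{e:\ t(e)\in T_t}(Gu_{j-1})_e .
\end{equation}
Then $u_j=U_j|b|$ for a nonnegative matrix $U_j$ that does not depend on $b$ and has at most $(6KD^3)^j\le\Lambda$ nonzeros per column.

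Order each edge list arbitrarily. Let $\Omega$ consist of the coefficient vectors of the following linear functions of $|b|$:
\begin{itemize}
\item in each phase, $W_t$ and $\sum_{s\in T_t}W_s$ for every node $t$;
\item in phase $j$, $\sum_{e\in Y}G_{e'e}u_{j-1}(e)$ for every $e'\in E_j$ and every dyadic interval $Y$ of $E_{j-1}$;
\item $\sum_{e\in Y}u_J(e)$ for every dyadic interval $Y$ of $E_J$.
\end{itemize}
Lemma~\ref{lem:sketch} applies with $m=\Lambda^{O(1)}$. The trees, the matrices and $\Omega$ go into the ground tables, in sparse form.

The oracle stores $b^{(i)}=Rx_i$ using \textsc{Add}, and a query temporarily stores $Rq$. A distance is estimated by running Algorithm~\ref{alg} on the difference $b$ of two stored vectors. The algorithm uses the entrywise maps $\mathrm{clip}_B(a)=\max(-B,\min(a,B))$ and $\mathrm{soft}_\gamma(a)=a-\mathrm{clip}_\gamma(a)$.

\begin{algorithm}[ht]
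\caption{Estimating $\|\partial b\|_\emd$. Entries of vectors are computed only on demand.}\label{alg}
\begin{algorithmic}[1]
\State $v_0\gets b$ and $\gamma\gets(K\epsilon)^{-1/2}$
\For{$j=1,\dots,J$}
\State $\omega_t\gets$ the \textsc{Norm} estimate of $W_t$; discard nodes with $\omega_t=0$ and the edges they own
\State $w_e\gets\big[(G|v_{j-1}|)_e$ estimated within $\sigma W_{t(e)}\big]+2\sigma\omega_{t(e)}$\label{line:w}
\State $\wt y_0(e)\gets\big[(Lv_{j-1})_e$ estimated within $\sigma\theta W_{t(e)}/2\big]/w_e$\label{line:y}
\State Prepare the approximate projection $\wt\Pj$ for the weights $w$ \Comment{Lemma~\ref{lem:project}}
\State $s\gets0$
\For{$i=1,\dots,I$}
\State $y\gets\mathrm{soft}_\gamma(s)$;\quad $g\gets2y-s$;\quad $y'\gets g-\wt\Pj(g-\wt y_0)$;\quad $s\gets s+y'-y$
\EndFor
\State $\wt y\gets$ the average of the $I$ vectors $y'$
\State $v_j\gets w\cdot\mathrm{clip}_B(\wt y)$, and $v_j\gets0$ on discarded edges
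\EndFor
\State \Return $\|v_J\|_1$ estimated within $(\epsilon/\Lambda)\|u_J\|_1$\label{line:out}
\end{algorithmic}
\end{algorithm}

\begin{definition}[Round]
A \emph{round} defines an array of $N^{O(1)}$ entries, each a number or a small matrix. Each entry is computed with its own coins in time $\Lambda^{O(1)}$. The computation may adaptively read earlier arrays and ground tables, and may call \textsc{Entry} and \textsc{Norm}.
\end{definition}

Every randomized estimate below can be given failure probability $N^{-c}$ for any constant $c$, provided that the data it reads are correct. There are $N^{O(1)}$ entries in all. So with probability $0.98$, all \textsc{Norm} answers and all estimates meet their guarantees. An entry whose computation exceeds its time bound or is undefined is set to zero.

\begin{lemma}[Sampling from an envelope]\label{lem:envelope}
If $|v_{j-1}|\le u_{j-1}$, then Lines~\ref{line:w} and~\ref{line:y} take one round each. If $|v_J|\le u_J$, so does Line~\ref{line:out}.
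\end{lemma}
\begin{proof}
Fix $e'\in E_j$ and put $c_e=G_{e'e}u_{j-1}(e)$ and $\Sigma=\sum_ec_e\le W_{t(e')}$. Each quantity we need has the form $\sum_ea_e$ with $|a_e|\le c_e$, because $|L_{e'e}|\le G_{e'e}$. If $\Sigma=0$ the answer is zero. Otherwise descend through the dyadic intervals, choosing each half in proportion to its \textsc{Norm} estimate. We reach $e$ with a known probability $p_e\ge c_e/(2\Sigma)$. The estimator $a_e/p_e$ is unbiased and at most $2\Sigma$ in absolute value. By Hoeffding's inequality, $\Lambda^{O(1)}$ samples suffice. For Line~\ref{line:out}, take $c=u_J$.
\end{proof}

\begin{lemma}[Time and space]\label{lem:time}
The ground tables take space $d\Lambda^{O(1)}$. Storing or updating a histogram takes time and space $\Lambda^{O(1)}$ per nonzero entry. Algorithm~\ref{alg} takes time
\[
\tau_0=\exp\big(O(\epsilon^{-3/2}\sqrt K\,\lambda^3+\lambda^7)\big).
\]
\end{lemma}
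\begin{proof}
We have $|E_0|\le d\alpha$ and $|E_j|\le dD^3$. The first two claims follow from the column sparsities and Lemma~\ref{lem:sketch}. By Lemmas~\ref{lem:envelope} and~\ref{lem:project}, the algorithm has $k=O(J(I+\log^2\Lambda))$ rounds. Evaluate its output recursively, saving each entry when it is first computed. The output has the same distribution as if all arrays had been computed in full. The time is $\Lambda^{O(k)}$, and $k\log\Lambda=O(\lambda^3(I+\lambda^4))$.
\end{proof}

\section{Correctness of Our Algorithm}\label{sec:correct}

Let $Z=\|\partial b\|_\emd$, and assume $\|b\|_1\le\alpha Z$. If $Z=0$ the output is zero, so assume $Z>0$.

Consider phase $j$, with $v=v_{j-1}$ and $u=u_{j-1}$. Lemma~\ref{lem:capacity} gives a flow $x^*$ on $E^\Gamma$, chosen as a function of $v$, such that
\begin{equation}\label{eq:xstar}
\partial x^*=\partial v,\qquad|x^*|\le\tfrac3\epsilon A|v|,\qquad\|x^*\|_1\le(1+3\epsilon)\|\partial v\|_\emd.
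\end{equation}
Call $T^j$ \emph{good} if $\||L|a\|_1\le(1+\epsilon)\|a\|_1$ for each of $a=A|v|$, $a=Au$ and $a=|x^*|$.

\begin{lemma}\label{lem:good}
All $J$ trees are good with probability at least $0.91$.
\end{lemma}
\begin{proof}
The three vectors are independent of $T^j$. Let $c_e$ be the $\ell_1$ norm of column $e$ of $L$. An edge that is not a loop has $\ell_e\ge\rho(e^+,e^-)\ge1$. Its lift has length at most $2\eta$ plus that of the route through the best common ancestor, and that route has length at least $\rho(e^+,e^-)$. Hence $\E(c_e-1)_+\le3\eta$. By Markov's inequality, each of the $3J$ conditions fails with probability at most $3\eta/\epsilon=0.03/J$.
\end{proof}

\begin{lemma}[One phase]\label{lem:phase}
Suppose that $|v|\le u$, that $\|u\|_1\le\Lambda Z$, that $T^j$ is good, and that no estimate fails. Put $\mu=\|v\|_1+\epsilon Z$. Then $|v_j|\le u_j$, $\|u_j\|_1\le8BKD^3\|u\|_1$, and
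\[
\|\partial v_j-\partial v\|_\emd\le2\kappa\mu,\qquad\|v_j\|_1\le(1+5\epsilon)\|\partial v\|_\emd+2\epsilon\mu.
\]
\end{lemma}
\begin{proof}
\emph{Weights.} The retained nodes are those with $W_t>0$, and they are closed under taking ancestors. Since $T^j$ is good, $\|G|v|\|_1\le4K\|v\|_1$ and
\[
\sum_eW_{t(e)}\le D^3\|Gu\|_1\le4KD^3\|u\|_1.
\]
With \eqref{eq:envelope}, this bounds $\|u_j\|_1$. Line~\ref{line:w} gives
\[
(G|v|)_e+\tfrac\sigma2W_{t(e)}\le w_e\le(G|v|)_e+4\sigma W_{t(e)}\le2W_{t(e)}.
\]
So $|v_j|\le Bw\le u_j$, and the choice of $\sigma$ gives $\|w\|_1\le4K\mu$.

\emph{The exact iteration.} The function $F(y)=\|wy\|_1$ is $\beta$-Lipschitz for $\|\cdot\|_w$, where $\beta=2\sqrt{K\mu}$. In this inner product the proximal map of $\gamma F$ is $\mathrm{soft}_\gamma$. Put $y_0=Lv/w$ and $y^*=Lx^*/w$. Both numerators vanish on discarded edges. We have $|y_0|\le1$ and $|\wt y_0-y_0|\le\theta$. By \eqref{eq:xstar}, $|y^*|\le3/\epsilon$ and
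\[
F(y^*)\le(1+5\epsilon)\|\partial v\|_\emd,\qquad\|y^*\|_w^2\le\tfrac3\epsilon F(y^*)\le\tfrac{4\mu}\epsilon=:r^2.
\]
Both $y_0$ and $y^*$ lie in $\mathcal A=\{y:\partial_T(wy)=\partial_TLv\}$. Let $\Pj$ be the orthogonal projection onto $\{\nabla f:f\in\R^T\}$. Since $\langle\nabla f,y\rangle_w=\langle f,\partial_T(wy)\rangle$, the projection onto $\mathcal A$ is $g\mapsto g-\Pj(g-y_0)$. Also $\gamma=r/\beta$. With exact projections, the inner loop is therefore the iteration of Lemma~\ref{lem:dr}. It returns $\bar y\in\mathcal A$ with $\|\bar y\|_w\le Ir$ and
\begin{equation}\label{eq:exact}
\partial(w\bar y)=\partial v,\qquad\|w\bar y\|_1\le F(y^*)+2\beta r/I\le F(y^*)+\epsilon\mu.
\end{equation}

\emph{Errors.} We have $\|\wt y_0\|_w\le2\beta\le2Ir$. On an input of norm at most $Ir$, Lemma~\ref{lem:project} bounds the error in the projection onto $\mathcal A$ by $7\theta D\cdot3Ir+\theta\beta\le22\theta DIr\le r/I$. Lemma~\ref{lem:dr} then gives
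\[
\|w(\wt y-\bar y)\|_1\le22\theta DI^2\beta r\le22\theta DI^3\mu\le\kappa\mu.
\]
Clipping $\bar y$ changes $w\bar y$ by at most $\|\bar y\|_w^2/B\le\kappa\mu$ in $\ell_1$. As clipping is $1$-Lipschitz, $\|v_j-w\bar y\|_1\le2\kappa\mu$. Combine this with \eqref{eq:exact} and $2\kappa\le\epsilon$.
\end{proof}

\begin{lemma}[Correctness of the estimate]\label{lem:correct}
With probability at least $0.8$, Algorithm~\ref{alg} returns a number in $[(1-2\epsilon)Z,(1+13\epsilon)Z]$.
\end{lemma}
\begin{proof}
With this probability, all trees are good and no estimate fails. Put $\mu_j=\|v_j\|_1+\epsilon Z$. We claim that for every $j\le J$,
\[
|v_j|\le u_j,\quad\|u_j\|_1\le\alpha(8BKD^3)^jZ,\quad\mu_j\le2\alpha Z,\quad\|\partial v_j-\partial b\|_\emd\le j\epsilon Z/J.
\]
This holds for $j=0$. If it holds for $j-1$, then Lemma~\ref{lem:phase} applies. The divergence changes by at most $4\kappa\alpha Z=\epsilon Z/J$, and
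\[
\mu_j\le(1+5\epsilon)(1+\epsilon)Z+\epsilon Z+2\epsilon\mu_{j-1}\le(1+8\epsilon)Z+2\epsilon\mu_{j-1}.
\]
This proves the claim. The same recurrence gives $\mu_J\le(1+12\epsilon)Z+2^{-J}\cdot2\alpha Z\le(1+13\epsilon)Z$. Hence
\[
(1-\epsilon)Z\le\|\partial v_J\|_\emd\le\|v_J\|_1\le(1+12\epsilon)Z,
\]
and Line~\ref{line:out} adds an error of at most $\epsilon Z$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Earth Mover norm over a minor-free graph need have no coordinate symmetry, yet it has a dynamic $(1+\epsilon)$ distance oracle whose operation times are optimal up to $d^{o(1)}\log n$. The result is asymptotic, and we make no claim of practicality. We leave two questions open.
\begin{itemize}
\item Is polylogarithmic time per distance possible? Here everything is quasi-polylogarithmic except the cost of the $\sqrt K$ iterations in each phase.
\item Is there a similar oracle for transport with quadratic cost, which is not given by a norm?
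\end{itemize}

\appendix

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:ground} proves the bounds in Table~\ref{tab}. Section~\ref{sec:capacity} analyzes hub capacities, and Section~\ref{sec:local} constructs the local projection. Section~\ref{sec:formal} states the main result formally and proves Corollary~\ref{cor:comm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decomposition Tools}

\begin{fact}[Sparse covers \cite{ap90}]\label{fact:cover}
For every $d$-point metric and $r>0$, there is a family of sets of diameter $O(r\log d)$ such that each ball of radius $r$ lies in one of them, and each point lies in $O(\log d)$ of them.
\end{fact}

In the next three facts $h\ge4$ is fixed, and $\mathcal G$ is a connected edge-weighted $K_h$-minor-free graph with metric $\rho$.

\begin{fact}[Shortcut partitions \cite{ccl24}]\label{fact:shortcut}
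For every $r>0$, the vertices of $\mathcal G$ can be partitioned into connected clusters of diameter at most $r$ with the following property. For all $p,p'$, in the graph obtained by contracting the clusters, some path with $O_h(\lceil\rho(p,p')/r\rceil)$ edges joins the clusters of $p$ and $p'$, and each of its clusters meets a shortest $p$--$p'$ path of $\mathcal G$.
\end{fact}

\begin{fact}[Weak coloring numbers \cite{hoq17}]\label{fact:wcol}
For every $k\ge1$, the vertices of $\mathcal G$ can be ordered so that each vertex $p$ weakly $k$-reaches $O_h(k^{h-1})$ vertices. Here $p$ weakly $k$-reaches $c$ if $c$ is the least vertex on some $p$--$c$ path with at most $k$ edges.
\end{fact}

\begin{fact}[Embedding into small treewidth \cite{clpp23}]\label{fact:tw}
Let $\mathcal G$ have $m$ vertices and spread $\Phi'$. For every $\eta\in(0,1)$, its vertices can be mapped into a random weighted graph $H$ of treewidth $\poly_h(\eta^{-1}\log(m\Phi'))$. Distances never decrease, and each grows by a factor at most $1+\eta$ in expectation.
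\end{fact}

\subsection{Oblivious Routing}

Routings of the following kind are known; see for example \cite{rgh22}. We include a proof because we need sparse columns.

\begin{lemma}\label{lem:routing}
On a metric whose size and spread are $N^{O(1)}$, there are an edge list $E_0$ and a matrix $R$ with $O(\log^3N)$ nonzeros per column such that $\partial Rz=z$ and $\|Rz\|_1\le O(\log^3N)\|z\|_\emd$ for every $z$ with sum zero.
\end{lemma}
\begin{proof}
Scale the least distance to $1$. For $0\le j\le k=O(\log N)$, let $\mathcal C_j$ be a cover from Fact~\ref{fact:cover} with radius $r_j=2^{j-1}$. Take the singletons for $\mathcal C_0$ and $\{M\}$ for $\mathcal C_k$. Choose a center in each set.

For $C\in\mathcal C_j$, let $\chi_C(p)=\min(r_j,\rho(p,M\setminus C))$. These functions are $1$-Lipschitz and their sum is at least $r_j$. Dividing by the sum gives a probability vector $\phi_j(p)$ on $\mathcal C_j$ with $O(\log N)$ nonzeros, and
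\[
\|\phi_j(p)-\phi_j(p')\|_1\le O(\log N)\,\rho(p,p')/r_j .
\]
Join the centers of each intersecting pair $C\in\mathcal C_j$, $C'\in\mathcal C_{j+1}$ by an edge of length $\Theta(r_j\log N)$. Let $R{\bf1}_p$ send mass $\phi_j(p)_C\,\phi_{j+1}(p)_{C'}$ along it. The divergences telescope, so $R{\bf1}_p$ moves one unit from $p$ to the center of $M$. Hence $\partial Rz=z$.

Each level contributes $O(\log^2N)\rho(p,p')$ to $\|R({\bf1}_p-{\bf1}_{p'})\|_1$. Sum over the levels and over the pairs of an optimal transport plan.
\end{proof}

\subsection{Douglas--Rachford Iteration}

The iteration is from \cite{lm79}, and its $O(1/I)$ rate is known \cite{hy12}. We prove the form that we use.

\begin{lemma}\label{lem:dr}
Let $F$ be a convex $\beta$-Lipschitz function on a Euclidean space, minimized at $0$. Let $\Pi$ be the projection onto an affine subspace $\mathcal A$, and let $y^*\in\mathcal A$ have norm at most $r$. Put $\gamma=r/\beta$, $s_0=0$, and
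\[
y_i=\mathrm{prox}_{\gamma F}(s_i),\qquad y_i'=\Pi(2y_i-s_i),\qquad s_{i+1}=s_i+y_i'-y_i .
\]
Then $\bar y=\frac1I\sum_{i<I}y'_i$ lies in $\mathcal A$, $\|\bar y\|\le Ir$, and $F(\bar y)\le F(y^*)+2\beta r/I$. If $\Pi$ is evaluated with error at most $\nu\le r/I$ on inputs of norm at most $Ir$, then the output changes by at most $I\nu$.
\end{lemma}
\begin{proof}
The vector $a_i=s_i-y_i$ is a subgradient of $\gamma F$ at $y_i$. The vector $a_i'=2y_i-s_i-y_i'$ is normal to $\mathcal A$. Their sum is $y_i-y_i'=s_i-s_{i+1}$, and $y_i'+a_i=s_{i+1}$. Therefore
\begin{align*}
\gamma(F(y_i)-F(y^*))&\le\langle a_i,y_i-y^*\rangle+\langle a_i',y_i'-y^*\rangle\\
&=\langle s_i-s_{i+1},s_{i+1}-y^*\rangle\le\tfrac12\big(\|s_i-y^*\|^2-\|s_{i+1}-y^*\|^2\big).
\end{align*}
The average of the $y_i$ differs from $\bar y$ by $s_I/I$. With $\Delta=\|s_I-y^*\|$, convexity gives
\[
F(\bar y)-F(y^*)\le\frac\beta I\Big(\frac{r^2-\Delta^2}{2r}+r+\Delta\Big)\le\frac{2\beta r}I.
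\]
The maps $2\,\mathrm{prox}_{\gamma F}-\mathrm{id}$ and $2\Pi-\mathrm{id}$ are nonexpansive, and the first fixes $0$. The map $s_i\mapsto s_{i+1}$ is the average of their composition and the identity, so it is nonexpansive too. Thus $\|s_{i+1}-s_i\|\le\|\Pi0\|\le r$. This gives $\|2y_i-s_i\|\le\|s_i\|\le ir$ and $\|y_i'\|\le(i+1)r$.

In the perturbed iteration, induction shows that $s_i$ changes by at most $i\nu\le r$. So the input to $\Pi$ has norm at most $Ir$, and $y_i'$ changes by at most $(i+1)\nu$.
\end{proof}

\section{Ground Metrics}\label{sec:ground}

\begin{lemma}\label{lem:hubs}
The metrics in Table~\ref{tab} have hub systems of the stated sizes.
\end{lemma}

Closely related statements appear in the work on tree covers \cite{ccl24} and on metric weak coloring numbers \cite{bp25}.

\begin{proof}
For each $0\le j\le\lceil\log_2\Phi\rceil$ we choose hubs for the pairs with $2^{j-1}<\rho(p,p')\le2^j$. It suffices to have a common hub within distance $r=\epsilon2^{j-2}$ of a point on a shortest $p$--$p'$ path.

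For a minor-free graph, apply Fact~\ref{fact:shortcut} with this $r$. The contracted graph is $K_h$-minor-free, and the relevant paths in it have at most $k=O_h(1/\epsilon)$ edges. Order it by Fact~\ref{fact:wcol} and choose a center in each cluster. Give $p$ the centers of the clusters that its own cluster weakly $k$-reaches. The least cluster on the path for $p,p'$ supplies the common hub.

For a doubling metric, take an $r$-net and give $p$ the $\epsilon^{-O(h)}$ net points within distance $2^{j+1}$. The net point nearest to $p$ is a common hub.
\end{proof}

\begin{lemma}\label{lem:trees}
The metrics in Table~\ref{tab} have hub trees of the stated depths.
\end{lemma}
\begin{proof}
\emph{Minor-free graphs.} The host graph in Fact~\ref{fact:tw} may have new vertices, and we must give them locations in $M$. Put $\eta'=\eta/8$. Delete edges longer than $\Phi$, and subdivide the others into pieces of length between $\eta'/2$ and $\eta'$. The graph stays $K_h$-minor-free, and its size and spread are $\poly(N/\eta)$. Embed it into $H$ with accuracy $\eta'$, and call the images of its vertices \emph{terminals}.

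If $H$ has treewidth $k$, then removing some $k+1$ or fewer vertices leaves at most half of the terminals in each component. List these vertices as a path. Recurse on the components that contain terminals, and attach their trees below the path. The resulting tree contains every terminal and has depth $O(k\log(N/\eta))$. Every walk in $H$ between two terminals contains a common ancestor of them: take the first separator of the recursion that meets the walk, and the highest vertex of the walk in it. Locate each tree node at the terminal nearest to it in $H$.

Let $p=p_0,p_1,\dots,p_m=p'$ be a shortest path in the subdivided graph, with $p\ne p'$ in $M$. Put
\[
X=\sum_i\big(\rho_H(p_i,p_{i+1})-\rho(p_i,p_{i+1})\big).
\]
Its terms are nonnegative, and $\E X\le\eta'\rho(p,p')$. Join consecutive $p_i$ by shortest paths of $H$. This walk contains a common ancestor $c$, and $\rho_H(c,p_i)\le\eta'+X$ for some $i$. The location of $c$ is within $2(\eta'+X)$ of $p_i$ in $H$, and hence also in the subdivided graph. So the route from $p$ to $p'$ through it has expected length at most $\rho(p,p')+4\eta'+4\E X\le(1+\eta)\rho(p,p')$.

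If a node is located inside an original edge, replace it by two consecutive nodes located at the ends of that edge. A route from a point of $M$ to the old location passes through one of them, so the bound is preserved.

\emph{Doubling metrics.} We follow \cite{tal04}. Take a random hierarchical partition \cite{frt04} whose level-$j$ clusters have diameter at most $2^j$, and in which level $j$ separates $p,p'$ with probability $O(\log d)\rho(p,p')/2^j$. Replace each cluster by a path that lists an $\eta'2^j$-net of it. If $j$ is the lowest level at which $p,p'$ share a cluster, the excess length is at most $2\eta'2^j$, and $\E2^j=O(\log^2N)\rho(p,p')$. Take $\eta'$ to be a small multiple of $\eta/\log^2N$.

In both cases, delete the nodes that have no descendant in $\iota(M)$. Then connect each node to its children through a balanced binary tree of copies of that node. This multiplies the depth by $O(\log d)$.
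\end{proof}

\section{Analysis of Hub Capacities}\label{sec:capacity}

\begin{lemma}\label{lem:capacity}
For every flow $v$ on an edge list $E$, there is a flow $x^*$ on $E^\Gamma$ that satisfies \eqref{eq:xstar}.
\end{lemma}
\begin{proof}
Put $a=A|v|$. The linear program $\min\{\|x\|_1:\partial x=\partial v,\ |x|\le\frac3\epsilon a\}$ is feasible, since $x=v$ is allowed. By duality its value is
\[
\max_{f\in\R^M}\ \langle\nabla f,v\rangle-\frac3\epsilon\sum_{e\in E^\Gamma}a_e\chi_e,\qquad\text{where }\chi_e=(|\nabla f(e)|-1)_+.
\]
Fix $f$. Call $p$ \emph{bad} if $\chi_{(p,c)}>\epsilon$ for some hub edge $(p,c)$. The capacity of that hub edge is the total of $|v|$ on the edges at $p$. So if $E_{\rm bad}\subseteq E$ is the set of edges with a bad endpoint, then
\begin{equation}\label{eq:bad}
\sum_{e\in E_{\rm bad}}|v_e|\le\frac1\epsilon\sum_{e\in E^\Gamma\setminus E}a_e\chi_e .
\end{equation}
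If neither $p$ nor $p'$ is bad, passing through their common hub gives $|f(p)-f(p')|\le(1+\epsilon)^2\rho(p,p')$. By McShane's extension theorem, some $(1+3\epsilon)$-Lipschitz function $\wt f$ on $M$ agrees with $f$ at all points that are not bad. Then $\langle\nabla\wt f,v\rangle\le(1+3\epsilon)\|\partial v\|_\emd$.

On $E$, the two gradients differ only on $E_{\rm bad}$, and there by at most $3+\chi_e$. By \eqref{eq:bad},
\[
\langle\nabla f-\nabla\wt f,v\rangle\le3\sum_{e\in E_{\rm bad}}|v_e|+\sum_{e\in E}a_e\chi_e\le\frac3\epsilon\sum_{e\in E^\Gamma}a_e\chi_e .
\]
So the value of the program is at most $(1+3\epsilon)\|\partial v\|_\emd$.
\end{proof}

\section{Details About the Local Projection}\label{sec:local}

\begin{lemma}[Local projection]\label{lem:project}
Let $T$ be a hub tree, restricted to a set of nodes that is closed under taking ancestors. Suppose we can read numbers $\omega_t>0$, estimates of each $\sum_{s\in T_t}\omega_s$ within a factor $1\pm\theta/3$, and weights $w$ on $E(T)$ with $\Lambda^{-O(1)}\le w_e/\omega_{t(e)}\le\Lambda^{O(1)}$. Let $\Pj$ be the $\langle\cdot,\cdot\rangle_w$-orthogonal projection onto the gradients.

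After $O(\log^2\Lambda)$ rounds of preparation, any array $y$ can be turned in $O(1)$ rounds into an array $\wt\Pj y$ with $\|\wt\Pj y-\Pj y\|_w\le7\theta D\|y\|_w$.
\end{lemma}

In Algorithm~\ref{alg}, the required estimates are the \textsc{Norm} answers for $\sum_{s\in T_t}W_s$. The condition on $w$ follows from Line~\ref{line:w}.

\subsection{Tree Systems and Tables}

A \emph{tree system} is a rooted binary forest of depth at most $D$, with one variable $f(t)$ at each node. Each node $t$ owns $O(D^2)$ \emph{rows}. A row $e$ has a weight $w_e>0$ and a value $g_e$, which is a known linear function of the variables at the ancestors of its owner. At least one row owned by $t$ depends on $f(t)$. Norms and inner products below use the weights $w$, and $g|_t$ is the restriction of $g$ to the rows owned in $T_t$.

A \emph{boundary condition} $a$ for $t$ assigns values to the proper ancestors of $t$. Let $X_t(a)$ be the affine space of all vectors $g|_t$ that arise from extensions of $a$. Put $X_t=X_t(0)$, and let $\Pj_t$ be the orthogonal projection onto $X_t$. The Schur complement
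\[
S_t(a)=\min\{\|g\|^2:g\in X_t(a)\}
\]
is a quadratic form in fewer than $D$ variables. A \emph{$\vartheta$-table} is an array of quadratic forms with $(1-\vartheta)S_t\le\wt S_t\le(1+\vartheta)S_t$. We always take $\Lambda^{-O(1)}\le\vartheta\le1/(100D)$.

Given a table, complete the square in $f(t)$:
\begin{equation}\label{eq:square}
Q_t:=\sum_{e:\,t(e)=t}w_eg_e^2+\sum_{c\text{ child of }t}\wt S_c(a,f(t))=\wh S_t(a)+\xi_t^2 .
\end{equation}
Here $\xi_t$ is linear in $(a,f(t))$, with a nonzero coefficient on $f(t)$. With the exact forms $S_c$, the minimum over $f(t)$ would be $S_t(a)$. Hence $(1-\vartheta)S_t\le\wh S_t\le(1+\vartheta)S_t$.

The numbers $\xi=(\xi_s)_{s\in T_t}$ are coordinates on $X_t(a)$. We write $g=\Psi_ta+\Theta_t\xi$, with $\Psi_t$ and $\Theta_t$ linear. An entry $g_e$ can be computed in time $\Lambda^{O(1)}$ by walking from $t$ down to $t(e)$.

\begin{lemma}\label{lem:isometry}
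Every $g=\Psi_ta+\Theta_t\xi$ satisfies $\big|\,\|g\|^2-\wh S_t(a)-\sum_s\xi_s^2\,\big|\le2\vartheta D\|g\|^2$. Consequently $\Theta_t\Theta_t^*$ vanishes on $X_t^\perp$, and $\|\Theta_t\Theta_t^*-\Pj_t\|\le3\vartheta D$.
\end{lemma}
\begin{proof}
Sum \eqref{eq:square} over $T_t$. With $a_s$ the boundary condition induced at $s$, we get
\[
\|g\|^2=\wh S_t(a)+\sum_{s\in T_t}\xi_s^2+\sum_{s\in T_t\setminus\{t\}}(\wh S_s-\wt S_s)(a_s).
\]
The term for $s$ in the last sum has absolute value at most $2\vartheta S_s(a_s)\le2\vartheta\|g|_s\|^2$. Each row lies in at most $D$ subtrees, which proves the first claim. Taking $a=0$ shows that the squared singular values of $\Theta_t$, whose range is $X_t$, lie between $1/(1+2\vartheta D)$ and $1/(1-2\vartheta D)$.
\end{proof}

\subsection{From a Table to a Projection}

Call $g=\Psi_ta+\Theta_t\xi$ \emph{basic} if $\xi_s=0$ for all $s\ne t$.

\begin{lemma}\label{lem:sample}
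Suppose we have a $\vartheta$-table and an array $y$, and let $\nu\ge\Lambda^{-O(1)}$.
\begin{enumerate}
\item For a basic vector $g$ at $t$, we can estimate $\langle g,y|_t\rangle$ within $\nu\|g\|\,\|y|_t\|$ in time $\Lambda^{O(1)}$.
\item In two rounds we can produce an array in $X_t$ within distance $\nu\|y|_t\|$ of $\Theta_t\Theta_t^*(y|_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, we may assume $Q_t>0$, since otherwise $g=0$ by Lemma~\ref{lem:isometry}. Start at $t$. At a node $s$, stop at a row $e$ owned by $s$ with probability $w_eg_e^2/Q_s$, or move to a child $c$ with probability $\wt S_c(a_c)/Q_s$. If $\wt S_c(a_c)=0$, then $g|_c=0$ by Lemma~\ref{lem:isometry}. Otherwise $Q_c=\wh S_c(a_c)>0$ and $\wt S_c(a_c)/Q_c\ge1-2\vartheta$. Also $Q_t\le(1+2\vartheta D)\|g\|^2$. Multiplying along the path, we stop at $e$ with a known probability
\[
p_e\ge\frac{w_eg_e^2}{2\|g\|^2}.
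\]
The estimator $w_eg_ey_e/p_e$ is unbiased, and its second moment is at most $2\|g\|^2\|y|_t\|^2$. Take a median of means of $O(\nu^{-2}\log N)$ samples.

For the second part, the column $\phi_s$ of $\Theta_t$ is a basic vector at $s$, extended by zero, and $\|\phi_s\|^2\le2$. In one round, estimate every $\langle\phi_s,y\rangle$ with accuracy $\nu/(2\sqrt D)$. The squared errors sum to at most
\[
\frac{\nu^2}{2D}\sum_{s\in T_t}\|y|_s\|^2\le\frac{\nu^2}2\|y|_t\|^2.
\]
In a second round apply $\Theta_t$, whose squared norm is at most $2$.
\end{proof}

\subsection{Changing the Weights}

\begin{lemma}\label{lem:reweight}
Given a $\vartheta$-table for $w$, and weights $w'$ with $w/2\le w'\le w$, we can compute a $\vartheta$-table for $w'$ in $O(\log\Lambda)$ rounds.
\end{lemma}
\begin{proof}
We treat all nodes $t$ in parallel, with separate arrays. Let $H$ be entrywise multiplication by $w'/w$, so that $\|g\|_{w'}^2=\langle g,Hg\rangle$. The new Schur complement satisfies $S_t/2\le S_t'\le S_t$. In particular it has the same kernel as $\wt S_t$. Choose a basis $a_1,\dots,a_k$ of a complement of this kernel that is orthonormal for $\wt S_t$. Then $\|\Psi_ta_i\|^2\le2$ by Lemma~\ref{lem:isometry}.

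Let $g_i$ minimize $\|\cdot\|_{w'}$ on $X_t(a_i)$. We have $Hg_i\perp X_t$ and $\|g_i\|^2\le2\|\Psi_ta_i\|_{w'}^2\le4$. Since $g_j-\Psi_ta_j\in X_t$, the matrix of $S_t'$ in our basis has entries
\begin{equation}\label{eq:entries}
\langle g_j,Hg_i\rangle=\langle\Psi_ta_j,Hg_i\rangle.
\end{equation}

To approximate $g_i$, start from $g=\Psi_ta_i$ and repeat $g\gets g-\Theta_t\Theta_t^*Hg$, using Lemma~\ref{lem:sample} with accuracy $\nu\le1/10$. The error $\Delta=g-g_i$ stays in $X_t$. An exact step sends it to $\Delta-\Theta_t\Theta_t^*H\Delta$, because $\Theta_t^*Hg_i=0$. Moreover $\Delta-\Pj_tH\Delta=\Pj_t(\Delta-H\Delta)$ has norm at most $\|\Delta\|/2$. So after one actual step the error is at most
\[
(\tfrac12+3\vartheta D)\|\Delta\|+\nu(\|\Delta\|+2)\le\tfrac34\|\Delta\|+2\nu.
\]
It starts below $4$, and is $O(\nu)$ after $O(\log(1/\nu))$ steps.

The vector $\Psi_ta_j$ is basic. One more round therefore estimates each entry \eqref{eq:entries} within $O(\nu)$. After symmetrizing, the error in operator norm is $O(D\nu)$, while the true matrix has all eigenvalues at least $1/3$. Take $\nu$ to be a small multiple of $\vartheta/D$, and extend the estimated form so that it has the same kernel as $\wt S_t$.
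\end{proof}

\subsection{Proof of Lemma~\ref{lem:project}}

Let $o$ be the root, and fix $f(o)=0$. The values $\nabla f(e)$ are the rows of a tree system on $T\setminus\{o\}$. We add auxiliary rows whose Schur complements are explicit, and then remove them gradually.

Apply Lemma~\ref{lem:routing} to the metric $\ell$ on the unrestricted hub tree, and call the matrix $R'$. Then $z\mapsto\|R'z\|_2$ is a Euclidean norm on the vectors with sum zero. If $z$ is supported on the ancestors of one node, $R'z$ has $O(D\log^3N)$ nonzeros. For such $z$, the Euclidean norm is therefore within a factor $\Lambda^{O(1)}$ of the Earth Mover norm of $\ell$.

Apply Gram--Schmidt to the vectors ${\bf1}_t-{\bf1}_o$ along each path from the root. This gives one vector $\psi_t$ for each $t\ne o$, supported on the ancestors of $t$ and nonzero at $t$. These vectors belong to the ground tables. Let $\mathrm{anc}(t)$ be the set of ancestors of $t$ other than $o$. By duality,
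\[
\Big(\sum_{s\in\mathrm{anc}(t)}\langle f,\psi_s\rangle^2\Big)^{1/2}
\]
is within a factor $\Lambda^{O(1)}$ of the Lipschitz constant of $f$ on the ancestors of $t$. That constant is $\max_{t(e)=t}|\nabla f(e)|$.

Give $t$ an auxiliary row $\langle f,\psi_s\rangle$ of weight $\omega_t$ for each $s\in\mathrm{anc}(t)$. At every node, the quadratic form of the auxiliary rows is now within a factor $\Lambda^{O(1)}$ of that of the edge rows.

Consider the auxiliary rows alone. Any boundary condition $a$ for $t$ can be extended so that $\langle f,\psi_s\rangle=0$ for all $s\in T_t$. Hence their Schur complement is
\[
\Big(\sum_{s\in T_t}\omega_s\Big)\sum_{s\in\mathrm{anc}(t)\setminus\{t\}}\langle a,\psi_s\rangle^2,
\]
which we know within a factor $1\pm\theta/3$.

Now add the edge rows with weights $\nu w$. Choose $\nu=\Lambda^{-O(1)}$ so small that at every node their form is at most $\theta/3$ times the auxiliary form. The known forms are then a $\theta$-table for the combined system. Using Lemma~\ref{lem:reweight}, halve the auxiliary weights $O(\log\Lambda)$ times, until at every node the auxiliary form is at most $\theta/3$ times the edge form. This takes $O(\log^2\Lambda)$ rounds.

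Dividing the final table by $\nu$ gives a $2\theta$-table for the edge rows alone, with weights $w$. Apply the second part of Lemma~\ref{lem:sample}, with accuracy $\theta$, at each child of $o$. By Lemma~\ref{lem:isometry}, the total error is at most $(6\theta D+\theta)\|y\|_w\le7\theta D\|y\|_w$. \qed

\section{Formal Main Result}\label{sec:formal}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $\epsilon\le1/20$. Suppose that $M$ has an $(\epsilon,K)$-hub system with $K\le(\epsilon^{-1}\log N)^{O(1)}$, and for every $\eta\in(0,1)$ an $(\eta,D)$-hub tree with $D\le(\eta^{-1}\log N)^{O(1)}$. Then there is an Earth Mover distance oracle with accuracy $13\epsilon$ and failure probability $\delta$ that meets the time and space bounds of Theorem~\ref{thm:main} with
\[
\tau=\exp\big(O(\epsilon^{-3/2}\sqrt K\,\lambda^3+\lambda^7)\big)\cdot\log(2n/\delta).
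\]
The hypotheses hold for every metric in Table~\ref{tab}.
\end{theorem}
\begin{proof}
Keep $O(\log(2n/\delta))$ independent copies of the structure in Section~\ref{sec:time}, and return the median of their estimates. For two histograms with difference $z$, each copy runs Algorithm~\ref{alg} on $b=Rz$. Here $\partial b=z$ and $\|b\|_1\le\alpha\|z\|_\emd$, so Lemma~\ref{lem:correct} applies. The median fails with probability at most $\delta/n$, and a union bound covers $S$. The costs follow from Lemma~\ref{lem:time}. The last sentence follows from Lemmas~\ref{lem:hubs} and~\ref{lem:trees}.
\end{proof}

Rescaling $\epsilon$ and substituting $K=O(\log d)$ and $\lambda=O(\log\log d)$ gives Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
The parties round $Rq$ and $Rx$ to the nearest multiples of $\epsilon/|E_0|$. Let $b$ be the difference of the rounded vectors. If $q=x$, then $b=0$. Otherwise $\|q-x\|_\emd\ge1$ and $\|b-R(q-x)\|_1\le\epsilon$. So $\|\partial b\|_\emd$ is within a factor $1\pm\epsilon$ of the answer, and $\|b\|_1\le2\alpha\|\partial b\|_\emd$.

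Both parties simulate Algorithm~\ref{alg} with public coins, using $2\alpha$ in place of $\alpha$. A call to \textsc{Entry} costs $O(\log N)$ bits. The nonzero coefficients in $\Omega$ lie between $N^{-O(J)}$ and $N^{O(J)}$. After scaling, they can be rounded to $O(J\log N)$-bit integers with relative error $\theta/100$. A call to \textsc{Norm} is then an $\ell_1$ distance estimation between two integer vectors, which costs $\Lambda^{O(1)}$ bits \cite{ind06}. There are at most $\tau_0$ calls. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\end{document}
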